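# Worst-case accuracy of truncated Youla methods for the feedback capacity of finite dimensional Gaussian channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Elia bound the Gaussian feedback capacity from above by keeping $n$ causality constraints, and from below by using a Youla parameter with finitely many taps. We determine, up to absolute constant factors, the worst-case error of both truncations over all powers and all positive, non-flat rational noise spectra of order at most $k$. For $n>k$, let
$$\Phi=\frac{k^2}{n}\,\min\Big\{k,\ \log\Big(e+\frac{n}{k^2}\Big)\Big\}^2 .$$
The worst-case loss of the best $n$-tap filter is of order $\Phi$. The worst-case excess of the upper bound is of order $\min\{1,\Phi\}$, and it tends to half a bit as $n/k^2\to0$. For $k\ge5$, no stable rational basis of size $n$ that is fixed in advance lowers either error below order $\min\{1,k/n\}$. Finally, for every $n$, the code obtained by causal projection of the exact upper-bound optimizer can have arbitrarily small rate on a first-order channel of arbitrarily large capacity.

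## I. Introduction

The channel studied here is
$$\mathsf y_t=\mathsf x_t+\mathsf w_t,\qquad t=1,2,\dots,$$
with noiseless feedback and average input power at most $P>0$. The noise is stationary and Gaussian, with spectrum $|H(e^{i\theta})|^2$.

We let $z$ denote the unit delay, so that stable causal filters are analytic in the closed unit disc. The symbol $\int$ denotes the mean over the unit circle $\mathbb T$, and $\|\cdot\|$ is the $\mathcal L_2$ norm. The spaces $\mathcal L_2$ and $\mathcal H_2$ consist of functions with real Fourier coefficients, and $\mathcal{RH}_2$ is the set of rational functions in $\mathcal H_2$. Logarithms are natural. The letters $c,C,C_1,\dots$ denote positive absolute constants, and the unnumbered ones may change from line to line.

**Assumption 1.** $H=N/D$ is not constant, and $N,D$ are real polynomials of degree at most $k$ with no zeros in the closed unit disc. We write $H\in\mathcal N_k$.

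The feedback capacity is [3], [5]
$$C_{fb}=\sup\{J(Q):Q\in z\mathcal H_2,\ \|HQ\|^2\le P\},\qquad J(Q)=\int\log|1+Q|. \tag{1}$$
Li and Elia [1], [2] identify $Q$ with the Youla parameter of a stabilizing controller and turn it into a code of rate $J(Q)$. They then enclose (1) between two truncated problems. For a finite dimensional space $V\subset\mathcal{RH}_2$, put
$$\begin{aligned}
U_V(H,P)&=\sup\Big\{J(Q):Q\in\mathcal L_2,\ \int Q\eta=0\ \ \forall\eta\in V,\ \|HQ\|^2\le P\Big\},\\
R_V(H,P)&=\sup\{J(Q):Q\in zV,\ \|HQ\|^2\le P\}.
\end{aligned}$$
Then $R_V\le C_{fb}\le U_V$.

When $V$ is the space $\mathcal P_n$ of polynomials of degree less than $n$, we write $U_n$ and $R_n$. The quantity $U_n$ is the bound $C_{fb}(h)$ of [1] with $h=n-1$; the optimizer given there has real coefficients. The quantity $R_n$ is the best rate of any $n$-tap filter, however the taps are computed.

In the second-order example of [1], seven constraints and forty taps locate the capacity to nine decimals. We ask what such truncations can guarantee when only the order of the noise is known. Define the worst-case gaps
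$$\Delta_V(k)=\sup_{H\in\mathcal N_k,\,P>0}(U_V-C_{fb}),\qquad \Gamma_V(k)=\sup_{H\in\mathcal N_k,\,P>0}(C_{fb}-R_V),$$
and write $\Delta_n,\Gamma_n$ when $V=\mathcal P_n$.

We determine $\Delta_n(k)$ and $\Gamma_n(k)$ up to absolute constants for all $n$ and $k$. Neither gap becomes small until $n$ is large compared with $k^2$, although the optimal filter has order at most $2k$. Once $n\ge k^2e^k$, both gaps are of order $k^4/n$. We also show that a different fixed basis cannot improve the $1/n$ decay when $k\ge 5$, and that the projection step of [1], taken without a frequency grid, has no uniform guarantee.

The bad channels have a narrow notch or resonance, placed at a frequency where the optimal input spectrum of a background channel is large. They depend on $n$, and their poles and zeros approach $\mathbb T$. The results therefore do not conflict with fast convergence on a fixed channel.

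### A. Related Work

In information theory, (1) goes back to Cover and Pombra [11] and Kim [3]. Derpich and Østergaard [4] found a gap in the removal of the feedback-independent input in [3]. Fay and Sabag [6] closed it for rational spectra. Su, Xu and Han [5, Thm. 3.1] proved (1) under the Paley–Wiener condition, and showed that polynomial filters of unrestricted degree suffice.

The journal version [2] of [1] proves, for each fixed channel, that a modified sequence of finite impulse response designs converges to capacity. These convergence theorems of [2] and [5] are the closest earlier results. They give no rate, and we know of no earlier estimate of either gap that is uniform over $\mathcal N_k$ and tends to zero with $n$.

The rational form of the optimal filter is known [3], [5], [7], [8]; we rederive the part we need. Given a state-space model of the noise, the capacity is also the value of a finite convex program [9], [10]. Our lower bounds concern truncation in a fixed basis, not those programs or filters whose poles are adapted to the channel.

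In control theory, pairing a truncation of the variables with a truncation of the constraints is a standard way to solve Youla problems [13]. Laguerre and Kautz bases are the usual alternatives to taps [14]. The passage from controllers to codes is due to Elia [12].

We borrow a Hankel-matrix estimate from Boyd and Doyle [15], and two ideas from approximation theory. One is that a zero of order $k$ at $z=1$ strongly constrains a polynomial of degree $n$ once $k^2$ exceeds $n$; see [16]. The other is the existence of polynomials that vanish at $1$ and are almost as large at $0$ as on the circle, a problem of Halász solved exactly in [17].

## II. Worst-Case Gaps and a Dual Characterization

### A. Statement of the results

Throughout,
$$\varepsilon=\frac{k^2}{n},\qquad L=\min\{k,\log(e+1/\varepsilon)\}\ge1,\qquad\Phi=\varepsilon L^2,\qquad \rho_k=\prod_{j=0}^{k-1}\Big(1-\frac{2j+1}{n+j}\Big).$$
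We have $0\le\rho_k\le e^{-k^2/(n+k)}$, and $\rho_k=0$ when $n\le k$.

**Theorem 1** (*main result*). For all integers $n>k\ge1$,
$$c\min\{1,\Phi\}\le\Delta_n(k)\le C\min\{1,\Phi\},\qquad c\,\Phi\le\Gamma_n(k)\le C\,\Phi. \tag{2}$$
Moreover, for all $n,k\ge1$,
$$\max\Big\{\frac{1-\rho_k}{4},\ \frac{\log2}{2}-\sqrt{\frac{\rho_k}{2}}\Big\}\le\Delta_n(k)\le\frac{\log 2}{2},\qquad\Gamma_n(k)\ge\frac12\log\frac1{\rho_k}. \tag{3}$$
In particular, if $n\le k$, then $\Delta_n(k)$ is exactly half a bit and $\Gamma_n(k)=\infty$.

**Corollary 1.** Let $\gamma>0$ be smaller than a suitable absolute constant. The least $n$ with $\Delta_n(k)\le\gamma$ and the least $n$ with $\Gamma_n(k)\le\gamma$ are both within absolute constant factors of
$$\frac{k^2}{\gamma}\min\{k,\log(1/\gamma)\}^2 .$$

*Proof.* Let $m=\min\{k,\log(1/\gamma)\}$. If either gap is at most $\gamma$, then $\varepsilon\le\Phi\le\gamma/c$. Hence $L\ge m/2$, and so $\varepsilon\le C\gamma/m^2$. Conversely, if $1/\varepsilon=am^2/\gamma$ with $a\ge1$, then $L\le(4+\log a)m$. Thus $\Phi\le\gamma(4+\log a)^2/a$, and a large constant $a$ suffices. ∎

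**Theorem 2.** Let $k\ge5$, and let $V\subset\mathcal{RH}_2$ be any space of dimension $n\ge1$. Then $\Delta_V(k)$ and $\Gamma_V(k)$ are both at least $c\min\{1,k/n\}$.

### B. The dual functional

We use the dual problem of [1], with the power multiplier absorbed into $H$. For $t\ge0$, let $y=y(t)\ge1$ solve $y-1/y=t$, and put $\psi(t)=2\log y-y^{-2}$. Then
$$\psi(0)=-1,\qquad\psi'=2/y\in(0,2],\qquad\psi''=-2/(1+y^2)\ge-1 .$$
For $Q,f\in\mathcal L_2$, define
$$\Lambda_H(Q)=2J(Q)-\|HQ\|^2,\qquad G_H(f)=\|f\|^2+\int\psi(|\bar H+f|)-\log H(0)^2 .$$
Call $X,f\in\mathcal L_2$ a *matched pair* for $H$ if $Y=H+X$ satisfies
$$|Y|\ge1\ \text{ a.e.},\qquad 1/Y=\bar X-f,\qquad \int Xf=0 .$$
These are a form of Kim's optimality conditions [3]. In these definitions and in Lemma 1, $H$ may also be a nonzero constant.

**Lemma 1.**

a) If $\int HQf=0$, then $\Lambda_H(Q)\le G_H(f)$.

b) If $(X,f)$ is a matched pair, then $\Lambda_H(X/H)=G_H(f)$, and every $Q$ with $\int HQf=0$ satisfies
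$$\Lambda_H(Q)\le G_H(f)-\int(1-|Y|^{-2})\,|HQ-X|^2. \tag{4}$$

c) On each closed subspace $E$, the functional $G_H$ has a unique minimizer $f$, and $G_H(f')\ge G_H(f)+\frac12\|f'-f\|^2$ for all $f'\in E$.

*Proof.* Given $v\in\mathbb C$, put $y=y(|v|)$ and choose $w_0$ with $|w_0|=y$ and $(1-y^{-2})w_0=\bar v$. Use $\log|w|^2\le\log y^2-1+|w|^2/y^2$ and complete the square. This gives
$$\log|w|^2-|w-\bar v|^2\le\psi(|v|)-(1-y^{-2})|w-w_0|^2\qquad(w\in\mathbb C), \tag{5}$$
with equality at $w=w_0$.

Take $v=\bar H+f$ and $w=H+HQ$, and integrate. Since $\|HQ-\bar f\|^2=\|HQ\|^2+\|f\|^2$ and $\int\log|H|^2=\log H(0)^2$, we obtain a). For a matched pair, $v=\bar Y-1/Y$, so we may take $w_0=Y$. This proves b).

The function $\psi(t)+t^2/2$ is convex and increasing. Hence $G_H-\frac12\|\cdot\|^2$ is convex and continuous, which gives c). ∎

**Lemma 2.** Let $H\in\mathcal N_k$, and let $f$ minimize $G_H$ on a closed subspace $E\subset\mathcal H_2$. Then there is a matched pair $(X,f)$ with $\bar X\perp E$, $|Y|>1$ a.e., and $\|X\|^2+\|f\|^2\le1$.

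*Proof.* Let $v=\bar H+f$. The function $z^k\bar Dv$ belongs to $\mathcal H_2$. It is not identically zero, because $\bar H\notin\mathcal H_2$. Thus $v\ne0$ a.e.

By dominated convergence, $G_H$ has Gateaux gradient $2(f+u)$ at $f$, where
$$u=\frac{v}{|v|\,y(|v|)} .$$
Set $\bar X=f+u$, which is orthogonal to $E$ by minimality. Then $\bar Y=v+u=y(|v|)\,v/|v|$, so $|Y|>1$ and $u=1/Y$. Finally, $u=\bar X-f$ is an orthogonal decomposition of a function bounded by $1$. ∎

### C. Size of the optimal filter

**Lemma 3.** Take $E=\mathcal H_2$ in Lemma 2, so that $X\in z\mathcal H_2$.

a) $X$ and $f$ belong to $\mathcal{RH}_2$, and each is a ratio of polynomials of degree at most $k$.

b) On $\mathbb T$ we have $|X|\le2k$ and $|f|\le|X|+1$. Moreover, $\int e^{|X|}\le C$.

c) For any $P,\delta>0$, there is $s>0$ such that the pair $(X_s,f_s)$ of $sH$ satisfies $s^2P=\|X_s\|^2+\delta$.

*Proof.* a) We follow [3] and [5, Prop. 2.3]. The real function $T=|D|^2(|Y|^2-1)$ satisfies
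$$z^kT=D\cdot Y\cdot z^k\bar Dv\in\mathcal H_1 .$$
So $T$ is a nonzero trigonometric polynomial of degree at most $k$, and $z^kT$ has at most $k$ zeros in the open disc. The inner factor $B$ of $Y$ is therefore a Blaschke product of degree at most $k$.

Since $|DY|^2=|D|^2+T>0$, the outer factor of $DY$ is a polynomial $S$ of degree at most $k$, with no zeros in the closed disc. Thus $u=D/(BS)$ has at most $k$ poles inside $\mathbb T$, none on it, and at most $k$ outside it, counting infinity. The function $\bar X$ is the sum of the principal parts at the inner poles, and $-f$ is the remainder.

b) Write $X=\sum_{j\ge1}x_jz^j$. The Hankel matrix $(x_{i+j-1})_{i,j\ge1}$ has rank at most $k$ and norm at most $\|u\|_\infty\le1$, so its trace norm is at most $k$. As in [15], the trace norm bounds the absolute sum along the main diagonal and along the first superdiagonal. Hence $\sum|x_j|\le2k$. The bound on $f$ follows from $f=\bar X-u$.

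Let a tilde denote the conjugate function. As $\bar X$ is the negative-index part of $u$,
$$|X|\le1+\tfrac12|\widetilde{\operatorname{Re}u}|+\tfrac12|\widetilde{\operatorname{Im}u}| .$$
Zygmund's inequality [19, Ch. VII] states that $\int e^{|\tilde w|}\le2/\cos1$ for real $w$ with $|w|\le1$. Cauchy–Schwarz now bounds $\int e^{|X|}$.

c) As $s'\to s$, $G_{s'H}-G_{sH}$ tends to zero uniformly. By Lemma 1c), $f_s$ is therefore continuous in $\mathcal L_2$. The map $v\mapsto u$ in Lemma 2 is bounded and is continuous off $v=0$, and $v\neq0$ a.e. Thus $X_s$ is also continuous. Since $\|X_s\|\le1$, the function $s^2P-\|X_s\|^2$ takes every positive value. ∎

Replacing $(H,P)$ by $(sH,s^2P)$ changes none of $R_V$, $C_{fb}$, $U_V$. For any prescribed $\delta>0$, we may therefore assume $P=\|X\|^2+\delta$. With $Q^*=X/H$, Lemma 1 then gives
$$2J(Q^*)\le2C_{fb}\le G_H(f)+P=2J(Q^*)+\delta. \tag{6}$$

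## III. Upper Bounds on the Gaps

We multiply the optimal solutions by a polynomial that cancels their poles and is close to $1$ on most of the circle.

### A. A pole-cancelling polynomial

**Lemma 4.** Let $n\ge9k$. Let $\Pi$ be a real polynomial of degree at most $2k$ with no zeros in the closed disc. There is a real polynomial $\mu$, divisible by $\Pi$, such that
$$3\deg\mu+2k<n,\qquad |\mu|\le1\ \text{on }\mathbb T,\qquad\int\log|\mu|\ge-C\varepsilon .$$
Moreover, for every $X$ as in Lemma 3, the polynomial $g=1-\mu$ satisfies
$$\int|g|^2(2+|X|)^2\le C\Phi. \tag{7}$$

*Proof.* Let $d=\lfloor n/(9k)\rfloor$ and $K=(1+z+\dots+z^d)/(d+1)$. By the Fejér–Riesz theorem, there is a real outer polynomial $\tau$ of degree at most $d$ with $|\tau|^2=1-|K|^2$ on $\mathbb T$ and $\tau(0)>0$. It vanishes at $1$ and is bounded by $1$ in the disc.

For $2\pi/(d+1)\le|\theta|\le\pi$, we have $|K|\le\pi/((d+1)|\theta|)\le1/2$. For smaller $|\theta|$,
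$$1-|K|^2=(d+1)^{-2}\sum_{j,l=0}^d\big(1-\cos(j-l)\theta\big)\ge cd^2\theta^2,$$
as one sees by keeping the terms with $|j-l|\le(d+1)/2$. Integrating over the two ranges gives
$$\log\tau(0)=\tfrac12\int\log(1-|K|^2)\ge-C/d .$$

Set $\mu(z)=\prod_j\tau(z/p_j)$, where $p_j$ runs over the zeros of $\Pi$ with multiplicity. This polynomial is real, divisible by $\Pi$ and bounded by $1$. Its degree is at most $2kd$, and $6kd+2k<n$. Also
$$\int\log|\mu|\ge\log\mu(0)\ge-C\varepsilon,\qquad\|g\|^2\le2-2\mu(0)\le C\varepsilon .$$

Since $|X|\le2k$, the integral in (7) is at most $C\varepsilon k^2$. Now put $t=\log(e+1/\varepsilon)$. The set where $|X|\le2t$ contributes at most $C\varepsilon t^2$. Elsewhere the integrand is at most $Ce^{|X|/2}\le C\varepsilon e^{|X|}$, and Lemma 3b) applies. The smaller of the two bounds is (7). ∎

### B. Finitely many causality constraints

We have $|1+Q|^2\le2(1+|Q|^2)$. The quantity $\frac12\int\log(1+|Q|^2)$ is achievable without feedback, using a Gaussian input of spectrum $|HQ|^2$. As in the half-bit argument of [11], it follows that $U_n\le C_{fb}+\frac12\log2$. This settles the case $n<9k$, where $\Phi\ge1/9$.

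Let $n\ge9k$, and take $\delta=\Phi$ in (6). Apply Lemma 4 to the denominator of $Hf$, and put
$$f'=(1-g^2)f=\mu(2-\mu)f .$$
Then $Hf'\in\mathcal P_n$, so Lemma 1a) gives $2U_n\le G_H(f')+P$. Since $\psi$ is $2$-Lipschitz and $|g|\le2$, (7) gives
$$G_H(f')-G_H(f)\le\int\big(|g|^4|f|^2+2|g|^2|f|^2+2|g|^2|f|\big)\le C\Phi .$$
By (6), $U_n\le C_{fb}+C\Phi$.

### C. Finitely many taps

First let $n\ge9k$. Apply Lemma 4 to the denominator of $Q^*$, and define
$$Q_\zeta=\big(1-g^2(1-\zeta\mu)\big)Q^*=\mu\,(2-\mu+\zeta g^2)\,Q^*,\qquad0\le\zeta\le1 .$$
Each $Q_\zeta$ lies in $z\mathcal P_n$. By (7),
$$\|HQ_\zeta\|^2\le\int(1+2|g|^2)^2|X|^2\le\|X\|^2+C_1\Phi .$$
The constant $C_1$ does not depend on the scaling of $H$. We may therefore choose $\delta=C_1\Phi$ in (6), which makes every $Q_\zeta$ feasible.

The parameter $\zeta$ serves to average out the singularity of the logarithm. With $\omega=g^2X/Y$,
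$$J(Q_\zeta)-J(Q^*)=\int\log|1-\omega+\zeta\mu\omega| .$$
Where $|\omega|\le1/4$, the integrand is at least $-4|\omega|$. Where $|\omega|>1/4$, we use the elementary bound
$$\int_0^1\log|a+\zeta b|\,d\zeta\ge\log|b|-\log(2e)\qquad(a,b\in\mathbb C).$$
It shows that the $\zeta$-average of the integrand is at least $\log|\mu|-\log(8e)$.

In both cases the average is at least $\log|\mu|-13|\omega|$. Since $|\omega|\le|g|^2|X|$, Lemma 4 shows that some $\zeta$ satisfies $J(Q_\zeta)\ge J(Q^*)-C\Phi$. By (6), $R_n\ge C_{fb}-C\Phi$.

Now let $k<n<9k$, so that $\Phi\ge k/9$. Scale so that $N(0)=D(0)=1$, and hence $|N|,|D|\le2^k$ on $\mathbb T$. Every feasible filter satisfies
$$J(Q)=\int\log|N+D\cdot HQ|\le\log\big(2^k(1+\sqrt P)\big).$$
The filter $Q=\beta zD$ with $\beta=2^{-k}\sqrt P$ is feasible and has at most $n$ taps. Write $1+Q=\prod_{j=1}^{k+1}(1+\beta_jz)$, so that $\sum\beta_j=\beta$. Jensen's formula gives
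$$J(Q)=\sum_j\log^+|\beta_j|\ge\log^+\frac{\beta}{k+1}.$$
Thus $C_{fb}-R_n\le Ck\le C\Phi$. This proves all the upper bounds in Theorem 1.

## IV. Lower Bounds on the Gaps

### A. Notches and resonances

A narrow notch in the noise spectrum forces the dual variable to nearly vanish at that frequency. A narrow resonance does the same to the filter. We first make this precise.

Let $\Omega$ be a real polynomial of degree $r\ge1$ with all its zeros on $\mathbb T$. Let $V_\Omega$ consist of those $\eta\in V$ for which $\eta/\Omega$ has no pole on $\mathbb T$.

**Lemma 5.** There are $0<b_i<a_i<1$, with $b_i\to1$, such that $F_i(z)=\Omega(a_iz)/\Omega(b_iz)$ has the following properties.

a) $F_i(0)=1$ and $|F_i|\le2^r$ on $\mathbb T$. Also $F_i\to1$ a.e. on $\mathbb T$, in $\mathcal L_2$, and locally uniformly in the open disc.

b) If $\eta_i\in V$ and $\|\eta_i/F_i\|$ is bounded, then a subsequence of $\eta_i$ converges uniformly on $\mathbb T$ to an element of $V_\Omega$.

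*Proof.* Part a) holds for any such $a_i,b_i$, since $|1-aw|\le2|1-bw|$ for $|w|\le1$ and $0<b<a<1$.

Fix $b_i=i/(i+1)$ and consider the compact set
$$\mathcal K_i=\{\eta\in V:\|\eta\|\le i,\ \operatorname{dist}(\eta,V_\Omega)\ge1/i\}.$$
Suppose that $a\to1$ and $\eta_a\to\eta\in\mathcal K_i$. Since $\eta/\Omega\notin\mathcal L_2$, Fatou's lemma gives $\|\eta_a\,\Omega(b_iz)/\Omega(az)\|\to\infty$. By compactness, we can choose $a_i$ so that $\|\eta/F_i\|\ge i$ throughout $\mathcal K_i$.

A sequence as in b) is bounded, by a), and $\eta_i\notin\mathcal K_i$ for large $i$. Since $V$ is finite dimensional, b) follows. ∎

In the next lemma, the *background* $H_0$ is a ratio of real polynomials of degree at most $k-r$ with no zeros in the closed disc. It may be constant. Let $(X_0,f_0)$ be a matched pair for $H_0$ with $X_0\in z\mathcal{RH}_2$ and $f_0\in\mathcal{RH}_2$, and put $Y_0=H_0+X_0$. By Lemma 1, $f_0$ minimizes $G_{H_0}$ on $\mathcal H_2$.

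**Lemma 6.**

a) There is $f\in V_\Omega/H_0$ with $\|f\|\le1$ such that
$$2\Delta_V(k)\ge G_{H_0}(f)-G_{H_0}(f_0)\ge\tfrac12\operatorname{dist}(f_0,V_\Omega/H_0)^2. \tag{8}$$

b) For every nonzero $Q_0\in z\mathcal{RH}_2$,
$$\Gamma_V(k)\ge J(Q_0)-R_{V_\Omega}(H_0,\|H_0Q_0\|^2). \tag{9}$$

c) If $X_0\neq0$ and $|Y_0|\ge10/9$ on $\mathbb T$, then
$$\Gamma_V(k)\ge c\operatorname{dist}(X_0/z,H_0V_\Omega)^2. \tag{10}$$

*Proof.* a) Put $H_i=H_0F_i$, which lies in $\mathcal N_k$ for large $i$. Let $(X_i,f_i)$ be the pair of Lemma 2 for $H_i$ and $E=V/H_i$. The filter $X_i/H_i$ satisfies the linear constraints of $U_V$. For every $P>\|X_i\|^2$, Lemma 1 gives
$$2U_V(H_i,P)\ge G_{H_i}(f_i)+\|X_i\|^2,\qquad 2C_{fb}(H_i,P)\le G_{H_i}(f_0)+P .$$
Therefore $2\Delta_V(k)\ge G_{H_i}(f_i)-G_{H_i}(f_0)$. Also $|G_{H_i}-G_{H_0}|\le2\|H_i-H_0\|\to0$.

Apply Lemma 5 to $\eta_i=H_if_i$. Along a subsequence, $f_i$ converges a.e. to some $f\in V_\Omega/H_0$. Fatou's lemma gives $\|f\|\le1$ and
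$$\liminf G_{H_i}(f_i)\ge G_{H_0}(f). \tag{11}$$
This proves the first inequality in (8). The second is Lemma 1c).

b) Put $H_i=H_0/F_i$, again in $\mathcal N_k$ for large $i$, and let $P=\|H_0Q_0\|^2$. The filter $F_iQ_0$ is feasible for $(H_i,P)$. For $Q\in z\mathcal{RH}_2$, the rate $J(Q)$ is the sum of $-\log|a|$ over the zeros $a$ of $1+Q$ in the open disc. Hurwitz's theorem therefore gives $\liminf C_{fb}(H_i,P)\ge J(Q_0)$.

Next, let $z\eta_i$ be feasible and optimal to within $1/i$ for $R_V(H_i,P)$. By Lemma 5, a subsequence of $\eta_i$ converges uniformly to some $\eta\in V_\Omega$. Fatou's lemma gives $\|H_0\eta\|^2\le P$ and $\limsup J(z\eta_i)\le J(z\eta)$. This proves (9).

c) Take $Q_0=X_0/H_0$ in (9). By (4), every $Q\in zV_\Omega$ with $\|H_0Q\|\le\|X_0\|$ satisfies
$$2J(Q)\le2J(Q_0)-0.19\,\|H_0Q-X_0\|^2 .\qquad∎$$

### B. White background

For $V=\mathcal P_n$ and $\Omega=(1-z)^r$, write $\mathcal P_{n,r}=V_\Omega$. A polynomial $\sum_{j<n}q_jz^j$ lies in this space exactly when $\sum_jq_jp(j)=0$ for all polynomials $p$ of degree less than $r$.

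The orthonormal discrete Chebyshev polynomials $p_j$ on $\{0,\dots,n-1\}$ satisfy [18, §2.8]
$$p_j(0)^2=\frac{(2j+1)\,((n-1)!)^2}{(n-1-j)!\,(n+j)!}=\rho_j-\rho_{j+1}\qquad(0\le j<n).$$
Summing over $j<k$ shows that the projection of $1$ onto $\mathcal P_{n,k}$ has squared norm $\rho_k$. Thus
$$\operatorname{dist}(1,\mathcal P_{n,k})^2=1-\rho_k,\qquad q(0)^2\le\rho_k\|q\|^2\quad(q\in\mathcal P_{n,k}). \tag{12}$$
These statements also hold for $n\le k$, when the space is zero.

For $H_0=\sigma\in(0,1]$, the Schalkwijk–Kailath solution gives a matched pair:
$$Y_0=\frac{\sigma+z}{1+\sigma z},\qquad f_0=-\sigma,\qquad G_\sigma(f_0)=\sigma^2-1-\log\sigma^2 .$$
We apply Lemma 6 with $r=k$ in three ways.

First take $\sigma=1$. Then (8) and (12) give $\Delta_n(k)\ge(1-\rho_k)/4$.

Next take $\sigma^2=1/2$. Setting $w=2\sigma$ in (5) gives $G_\sigma(f)\ge\log4-\sigma^2+2\sigma f(0)$. By (8) and (12),
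$$2\Delta_n(k)\ge\log2+\sqrt2f(0)\ge\log2-\sqrt{2\rho_k}.$$

Finally take $\sigma=1$ and $Q_0=\sqrt Pz$ with $P\ge1$. Then (9) reads
$$-\Gamma_n(k)\le\sup\Big\{\int\log|P^{-1/2}+zq|:\ q\in\mathcal P_{n,k},\ \|q\|\le1\Big\}.$$
As $P\to\infty$, compactness and Fatou's lemma bound the upper limit of the right side by the supremum of $\int\log|q|$ over the same set. Replacing a nonzero $q$ by its outer factor preserves both $|q|$ on $\mathbb T$ and membership of $\mathcal P_{n,k}$. For outer $q$, (12) gives $\int\log|q|=\log|q(0)|\le\frac12\log\rho_k$.

This proves (3). In particular, for $n>k$,
$$\Delta_n(k)\ge c\min\{1,\varepsilon\},\qquad\Gamma_n(k)\ge\varepsilon/4. \tag{13}$$

### C. A background with a large optimal input

To gain the factor $L^2$, we need a channel on which Lemma 3b) is sharp up to constants. We prescribe the optimal output first and then recover the noise.

**Lemma 7.** For every odd $\ell\ge1$, there is a background $H_0$ of order at most $3\ell$, with a matched pair $X_0\in z\mathcal{RH}_2$, $f_0\in\mathcal{RH}_2$, such that
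$$|Y_0|\ge10/9\ \text{ on }\mathbb T,\qquad|X_0(1)|\ge|f_0(1)|\ge\ell/80 .$$
On $\mathbb T$, the functions $H_0,1/H_0,X_0,f_0$ and their first two derivatives are bounded by $e^{C\ell}$.

*Proof.* For $1\le j\le\ell$, let $\alpha_j=\tanh(2j)$ and $\beta_j=\tanh(2j-1)$. Define
$$B=\prod_{j=1}^\ell\frac{\beta_j-z}{1-\beta_jz},\qquad\kappa_j=\frac{1-\alpha_j}{1-\alpha_jz},\qquad W=\frac{17}{20}+\frac1{40}\sum_{j=1}^\ell(-1)^j\kappa_j .$$

*Bounds on $W$.* We have $\kappa_j=1/(1+t_j(1-z))$, where $t_j=\alpha_j/(1-\alpha_j)$ increases with $j$. In particular, $\operatorname{Re}\kappa_j>0$ in the closed disc. For $|z|\le1$ with $z\ne1$, the path $t\mapsto1/(1+t(1-z))$, $t\ge0$, ends at $0$ and has length at most
$$\int_0^\infty\frac{|1-z|\,dt}{1+t^2|1-z|^2}=\frac\pi2 .$$
Pair consecutive terms of the alternating sum, and pair the last term with the endpoint $0$. The sum then has modulus at most $\pi/2$. Hence $0.8\le|W|\le0.9$ in the closed disc.

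*Bounds on $B$.* We have $B(\alpha_j)=\prod_{i=1}^\ell\tanh(2i-1-2j)$, which has sign $(-1)^j$. Moreover,
$$\prod_{i\ge1}\tanh(2i-1)\ge(\tanh1)\Big(1-\frac{2e^{-6}}{1-e^{-4}}\Big)>\frac34 .$$
Thus $B(0)>3/4$ and $|B(\alpha_j)|>9/16>1/2$.

*The pair.* Set $Y_0=B/W$, so that $10/9\le|Y_0|\le5/4$ and $1/Y_0=\bar BW$ on $\mathbb T$. Let $-f_0$ be the projection of $\bar BW$ onto $\mathcal H_2$, and let $\bar X_0$ be the remainder. Each $\kappa_j$ is a multiple of a reproducing kernel, so $\bar B\kappa_j$ projects to $B(\alpha_j)\kappa_j$. The alternating signs cancel, and
$$-f_0=\frac{17}{20}B(0)+\frac1{40}\sum_{j=1}^\ell|B(\alpha_j)|\,\kappa_j .$$
It follows that $\operatorname{Re}(-f_0)\ge0.63$ and $-f_0(1)\ge\ell/80$. Since $\ell$ is odd, $B(1)=-1$, and so $X_0(1)=f_0(1)-W(1)<f_0(1)<0$.

*The noise.* The function $\bar X_0$ is the sum of the principal parts of $W/B$ at the points $\beta_j$. So $X_0\in z\mathcal{RH}_2$ has order at most $\ell$, and $H_0=Y_0-X_0\in\mathcal{RH}_2$ has order at most $3\ell$. On $\mathbb T$,
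$$H_0=(Y_0-1/\bar Y_0)-\bar f_0,\qquad\operatorname{Re}H_0\ge0.63-\Big(\frac54-\frac45\Big)=0.18 .$$
By the minimum principle, $H_0$ has no zeros in the closed disc. The pair is matched by construction.

Finally, $1-\alpha_j$ and $1-\beta_j$ are at least $e^{-4\ell}$. The derivative bounds follow from the product and quotient rules, using $|W|\ge0.8$, $|H_0|\ge0.18$, and the fact that each factor of $B$ has modulus one on $\mathbb T$. ∎

**Lemma 8.** There is a constant $C_2$ with the following property. Let $d\ge1$ be an integer with $M=n/d^2\ge e^{C_2\ell}$. Let $(T,A)$ be either $(f_0,H_0)$ or $(X_0/z,1/H_0)$ from Lemma 7. Then
$$\operatorname{dist}(T,\mathcal P_{n,2d}/A)\ge\frac{\ell}{320\sqrt M}.$$

*Proof.* Define a polynomial $p$ of degree $2d-2$ by
$$p(n\sin^2\varphi)=\Big(\frac{\sin d\varphi}{d\sin\varphi}\Big)^4 .$$
Then $p(0)=1$ and $0\le p(x)\le\min\{1,M^2/x^2\}$ on $[0,n]$. Hence $\sum_{j<n}p(j)\le1+2M\le3M$. Markov's inequality gives $|p'|\le2(2d)^2/n=8/M$ on $[0,n]$.

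The polynomial $\phi=\sum_{j<n}p(j)z^j$ is orthogonal to $\mathcal P_{n,2d}$. It satisfies
$$\|\phi\|^2\le3M,\qquad\|(1-z)\phi\|^2\le2+\frac8M\cdot6M=50 .$$
For every $j\ge0$, its $j$th coefficient differs from $1$ by at most $8j/M$.

Write $AT=\sum_{j\ge0}c_jz^j$. The derivative bounds of Lemma 7 give $\sum j|c_j|\le e^{C\ell}$, and $|A(z)-A(1)|\le e^{C\ell}|1-z|$ on $\mathbb T$. Consequently,
$$|\langle AT,\phi\rangle|\ge|A(1)T(1)|-e^{C\ell}/M,\qquad\|A\phi\|\le|A(1)|\sqrt{3M}+e^{C\ell}.$$
Recall that $|A(1)|\ge e^{-C\ell}$ and $|T(1)|\ge\ell/80$. If $C_2$ is large enough, then
$$|\langle AT,\phi\rangle|\ge\tfrac12|A(1)T(1)|,\qquad\|A\phi\|\le2|A(1)|\sqrt M .$$
For every $q\in\mathcal P_{n,2d}$,
$$|\langle AT,\phi\rangle|=|\langle AT-q,\phi\rangle|\le\|T-q/A\|\,\|A\phi\| .$$
The distance is therefore at least $|T(1)|/(4\sqrt M)$. ∎

*End of the proof of Theorem 1.* Put $C_3=\max\{6,2C_2\}$. If $L<C_3$, the lower bounds in (2) follow from (13).

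Otherwise, let $\ell$ be the largest odd integer not exceeding $L/C_3$, so that $\ell\ge L/(3C_3)$. Let $d=\lfloor k/4\rfloor$ and $r=2d$. Since $k\ge L\ge6$, we have $3\ell+r\le k$ and $k/8\le d\le k/4$. Also
$$e^{C_2\ell}\le e^{L/2}\le e^L-e\le1/\varepsilon\le M\le64/\varepsilon .$$
Apply (8) and (10) to the background of Lemma 7, with $\Omega=(1-z)^r$. By Lemma 8, both gaps are at least $c\ell^2/M\ge c\Phi$. ∎

### D. Arbitrary fixed bases

*Proof of Theorem 2.* Use Lemma 7 with $\ell=1$, and let $(T,A)$ be either pair from Lemma 8. Then $\|T\|$ is a positive absolute constant. We choose the zeros of $\Omega$ one conjugate pair at a time.

Let $E$ be a subspace of $V/A$, and let $v$ be the projection of $T$ onto $E$. Suppose $v\ne0$. Put $\Sigma=\sum|e_i|^2$ for an orthonormal basis $(e_i)$ of $E$. Since $\int\Sigma\le n$, the inequalities
$$|v(\xi)|^2\ge\|v\|^2\,\Sigma(\xi)/n>0$$
hold on a subset of $\mathbb T$ of positive measure. Choose a nonreal $\xi$ in this subset, different from all earlier points and their conjugates.

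If $v'\in E$ vanishes at $\xi$, Cauchy–Schwarz gives $|v(\xi)|^2\le\|v-v'\|^2\Sigma(\xi)$, so $\|v-v'\|^2\ge\|v\|^2/n$. Restricting $E$ to the functions that vanish at $\xi$ therefore multiplies the squared norm of the projection of $T$ by at most $1-1/n$. If $v=0$, any new nonreal point will do.

Start from $E=V/A$ and take $j=\lfloor(k-3)/2\rfloor\ge k/6$ steps. Let $\Omega$ have the chosen points and their conjugates as its zeros. Then $\deg\Omega+3\le k$, and
$$\operatorname{dist}(T,V_\Omega/A)^2\ge\big(1-(1-1/n)^j\big)\|T\|^2\ge c\min\{1,k/n\}.$$
Apply (8) for the first pair and (10) for the second. ∎

## V. Examples

**Example 1.** The second-order computation in [1] uses $h=6$ and $m=40$, and reports a gap of about $5\times10^{-10}$ bits. Consider the same parameters on other channels in $\mathcal N_2$.

With seven constraints, $\rho_2=15/28$, and (3) gives $\Delta_7(2)\ge13/112$ nats, which exceeds $0.16$ bits. With forty taps, $\rho_2=741/820$, and $\Gamma_{40}(2)$ exceeds $0.07$ bits.

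For $k=20$ and $n=40$, (3) shows that the upper bound can be too large by $0.46$ bits. It also shows that the best forty-tap filter can lose $4.8$ bits per channel use.

**Example 2.** The codes of [1] are built by deleting the noncausal part of the upper-bound optimizer and rescaling to the power budget. We consider this step for the exact optimizer, with no frequency grid. The result does not concern the modified construction in [2].

**Theorem 3.** For every $n\ge1$ and $\gamma>0$, there are $H\in\mathcal N_1$ and $P>0$ with $C_{fb}>1/\gamma$ such that the following holds. The problem defining $U_n$ has a unique maximizer $Q$. If $Q^+$ is its strictly causal part, then every real multiple $\alpha Q^+$ that meets the power constraint has $J(\alpha Q^+)<\gamma$.

*Proof.* Follow the proof of Lemma 6a) with $H_0=\sigma\in(0,1)$, $V=\mathcal P_n$ and $\Omega=1-z$. Pass to the subsequence used there, and drop the index. Thus
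$$H=\sigma\frac{1-az}{1-bz},\qquad Q=X/H,\qquad P=\|X\|^2\le1,\qquad b\to1 .$$
By Lemma 1b), (8), (11) and (12),
$$\liminf\Lambda_H(Q)\ge G_\sigma(-\sigma)+\frac{\sigma^2}{2n}.$$
Put $x=\int X$. The inequality $\log t\le t-1$, applied to $|H+X|^2$, gives
$$\Lambda_H(Q)\le\|H\|^2+2\langle H,X\rangle-1-\log\sigma^2=G_\sigma(-\sigma)+2\sigma x+o(1).$$
Hence $\liminf x\ge\sigma/(4n)$, and in particular $P>0$ eventually.

Since $|Y|>1$ a.e., (4) shows that $Q$ is the unique maximizer at power $P$. The half-bit bound gives, eventually,
$$2C_{fb}\ge\Lambda_H(Q)-\log2\ge-\log\sigma^2-1-\log2 .$$
We fix $\sigma$ so small that this exceeds $2/\gamma$.

Because $\int Q=0$, the filter $Q-Q^+$ has only negative-index coefficients. The coefficients of $H$ from index $1$ onward form a geometric sequence of ratio $b$. The nonnegative-index part of $H(Q-Q^+)$ is therefore a multiple of $1/(1-bz)$. Its constant term is $x$, because $HQ^+$ has none. Writing $X_{\ge0}$ for the projection of $X$ onto $\mathcal H_2$, we obtain
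$$HQ^+=X_{\ge0}-\frac{x}{1-bz}.$$
It follows that
$$\|HQ^+\|\ge\frac{x}{\sqrt{1-b^2}}-1,\qquad\int|HQ^+|\le C\log\frac2{1-b}.$$
The power constraint forces $|\alpha|\le1/\|HQ^+\|$. So $\int|\alpha HQ^+|\to0$, uniformly over the admissible $\alpha$. Since $\int|H|\to\sigma$, Jensen's inequality gives
$$J(\alpha Q^+)\le\log\frac{\int|H|+\int|\alpha HQ^+|}{\sigma}\longrightarrow0 .\qquad∎$$

For $n\ge2$, Theorem 1 places both $U_n$ and $R_n$ within $C/n$ of capacity on these same channels. The loss comes from the projection and rescaling.

## VI. Conclusion

Over positive, non-flat rational noise spectra of order at most $k$, the two truncations of Li and Elia require the same size, up to absolute constants, to guarantee a small error $\gamma$. That size is $k^2\gamma^{-1}\min\{k,\log(1/\gamma)\}^2$. The factor $k^2$ comes from a zero of high order forced on a polynomial, and the last factor is the order of the peak that the optimal input spectrum can reach at the relevant frequency resolution.

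For $k\ge5$, every fixed stable rational basis of size $n$ has worst-case errors at least of order $\min\{1,k/n\}$. We have not determined whether some fixed basis attains this smaller order.
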